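# THE SHARP DIMENSION OF THE SINGULAR SET OF THE MINIMAL TIME FUNCTION FOR $C^k$ TARGETS AND COLLECTIONS OF CONVEX SETS WITH $C^k$ SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the set of points outside the target with a nonzero Fréchet singular subgradient can be for the minimal time function of $m$ compact convex sets in $\mathbb R^n$. The boundary of the target and the support functions of the sets (away from the origin) are assumed to be of class $C^k$, for an integer $k\ge2$. Let $d\le\min\{m,n-1\}$ be the largest number of linearly independent velocities in a hyperplane through the origin that supports the union of the sets. For every such collection with $d\ge1$, the largest Hausdorff dimension over all targets is exactly
$$n-1+\max\Big\{\frac1k,\ \frac{\min\{d,k\}-1}{2(k-1)}\Big\}.$$
The same holds for the set of non-Lipschitz points.

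**Keywords:** Minimal time function, Fréchet singular subdifferentials, Hausdorff dimension, Morse–Sard theorem.

## 1. Introduction and preliminaries

Let $\mathcal U=\{U_1,\dots,U_m\}$ be a collection of nonempty compact convex subsets of $\mathbb R^n$, $n\ge2$, with union $\mathbb U$, and let $\Omega\subset\mathbb R^n$ be nonempty and closed. Their minimal time function is
$$T(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\ne\emptyset\}.\tag{1.1}$$
For $m=1$ this is the classical function with constant dynamics, whose subdifferentials are studied in [5] [10] [12]. The general function was introduced by Nguyen and Qin [13]. For $m=2$ and $U_1\cap U_2\subset\{0\}$, Luong, Xuan, Nga and Trang [8] proved that, if $0<r=T(x)<\infty$, then
$$\hat\partial^\infty T(x)=\hat N_{\mathcal R(r)}(x)\cap\{\zeta:\ \max_i\rho_{U_i}(-\zeta)=0\},\tag{1.2}$$
where $\mathcal R(r)=\{T\le r\}$. The version for one set is in Nam and Cuong [12].

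Being an equality, (1.2) cannot be sharpened at a given point. It leaves open how large the *singular set*
$$S:=\{x:\ 0<T(x)<\infty,\ \hat\partial^\infty T(x)\ne\{0\}\}$$
can be. Since (1.2) imposes one equation on the normal, one might hope that $S$ has dimension at most $n-1$ when the data are regular. Colombo, K.T. Nguyen and L.V. Nguyen [4] proved this for normal linear systems with the origin as target. For general functions satisfying a uniform exterior sphere condition, Marigonda, K.T. Nguyen and Vittone [9] obtained the sharp bound $n-\frac12$ for the non-Lipschitz points. Exterior sphere conditions for minimal time functions are proved in [3]. The bound $n-\frac12$ takes no account of higher smoothness or of the number of sets.

We find the exact bound for $C^k$ targets and $C^k$ support functions. Let $d$ be the largest dimension of $\operatorname{span}(\mathbb U\cap\zeta^\perp)$ over all $\zeta\ne0$ with $\max_i\rho_{U_i}(-\zeta)=0$, and let $d=0$ if there is no such $\zeta$. For $d\ge1$ put
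$$\gamma(d,k):=\max\Big\{\frac1k,\ \frac{\min\{d,k\}-1}{2(k-1)}\Big\}.$$
Theorem 2.1 constructs a target with $\dim S\ge n-1+\gamma(d,k)$. Theorem 2.2 proves the reverse inequality for every $C^k$ target. Thus, in this class, the worst dimension for one or two sets is $n-1+\frac1k$. For $3\le m\le\min\{k,n-1\}$ it is $n-1+\frac{m-1}{2(k-1)}$. In particular, if $n>k$, then $k$ balls and a $C^k$ target can reach $n-\frac12$.

Several ideas come from earlier work. The link between non-Lipschitz points and a vanishing Hamiltonian appears in [2] [4]. Proposition 2.3 adapts the decomposition of Morse [11], using the rough composition argument of Kneser and Glaeser (see [1]). Prescribing jets on a fractal set to obtain many critical values goes back to Whitney [15].

We next fix notation. The norm is Euclidean, $e_1,\dots,e_n$ is the coordinate basis, and $s_+=\max\{s,0\}$. The support function of a set $A$ is $\rho_A(\zeta)=\sup_{a\in A}\langle\zeta,a\rangle$. The Fréchet normal cone and the Fréchet singular subdifferential are
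$$\hat N_A(x)=\{\zeta:\ \langle\zeta,x'-x\rangle\le o(|x'-x|)\text{ as }A\ni x'\to x\},$$
$$\hat\partial^\infty f(x)=\{\zeta:\ (\zeta,0)\in\hat N_{\operatorname{epi}f}(x,f(x))\}.$$
We call $\Omega$ a *$C^k$ target* if every boundary point has an open neighbourhood $O$ in which $\Omega$ coincides with $\{(y,z)\in\mathbb R^{n-1}\times\mathbb R:z\le\psi(y)\}$, for suitable orthonormal coordinates and some $\psi\in C^k(\mathbb R^{n-1})$.

Hausdorff dimension is denoted by $\dim$. We use its countable stability, the mass distribution principle and the inequality $\dim(A\times B)\ge\dim A+\dim B$; see [6]. We also use two classical theorems.

**Theorem A** (Whitney [14]). *Let $K\subset\mathbb R^N$ be compact and let $P_a$, $a\in K$, be polynomials of degree at most $\ell$. Suppose that $D^j(P_a-P_b)(b)=o(|a-b|^{\ell-j})$ for $0\le j\le\ell$, uniformly as $|a-b|\to0$. Then some $f\in C^\ell(\mathbb R^N)$ has Taylor polynomial $P_a$ at each $a\in K$. Outside $K$ one can take $f=\sum_j\chi_jP_{a_j}$, where $a_j\in K$ and $(\chi_j)$ is a locally finite nonnegative partition of unity on $\mathbb R^N\setminus K$.*

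**Theorem B** (Federer [7, 3.4.3]). *Let $f$ be a $C^\ell$ map, $\ell\ge1$, into $\mathbb R^n$ from a $C^\ell$ manifold of dimension at most $n-1+j$, where $j\ge0$. The image of the set where $\operatorname{rank}Df<n$ has dimension at most $n-1+j/\ell$.*

## 2. Dimension of the singular set of the minimal time function

In this section $k\ge2$ is an integer, and we assume:

**(H)** Each $\rho_{U_i}$ is of class $C^k$ on $\mathbb R^n\setminus\{0\}$.

Points, balls and solid ellipsoids satisfy (H). A polytope is covered by taking its vertices as the members of the collection.

Put $V_i=-U_i$, $\rho_i=\rho_{V_i}$ and $v_i=\nabla\rho_i$. For $\xi\ne0$, the point $v_i(\xi)$ is the unique maximizer of $\langle\xi,\cdot\rangle$ on $V_i$. Hence $d\le\min\{m,n-1\}$. Homogeneity gives
$$\langle\xi,v_i(\xi)\rangle=\rho_i(\xi),\qquad\langle\xi,Dv_i(\xi)h\rangle=0\quad(h\in\mathbb R^n).\tag{2.1}$$

Let $G=\operatorname{conv}(\{0\}\cup V_1\cup\dots\cup V_m)$. By convexity, $tG$ consists of the sums $\sum t_ig_i$ with $g_i\in V_i$, $t_i\ge0$ and $\sum t_i\le t$. Therefore $\mathcal R(t)=\Omega+tG$. Applying (1.2) to the pair $\{-G,\{0\}\}$, or using [12, Theorem 4.3], we get
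$$\hat\partial^\infty T(x)=\hat N_{\mathcal R(r)}(x)\cap\{\zeta:\rho_G(\zeta)=0\},\qquad0<r=T(x)<\infty.\tag{2.2}$$

Let $\mathcal N$ be the set of points $x$ with $0<T(x)<\infty$ that have no neighbourhood on which $T$ is finite and Lipschitz. If $T$ is Lipschitz near $x$, every $\zeta\in\hat\partial^\infty T(x)$ satisfies $\langle\zeta,x'-x\rangle\le o(|x'-x|)$ as $x'\to x$, so $\zeta=0$. Thus $S\subset\mathcal N$.

We begin with the lower bound. The target will be built from the following function.

**Proposition 2.1.** *For $d\ge1$ there are $\phi\in C^k(\mathbb R^d)$, $A>0$ and a bounded set $P\subset\mathbb R^d$ with $\dim\phi(P)\ge\gamma(d,k)$ such that, for all $\bar u\in P$ and $u\in\mathbb R^d$,*
$$\phi(u)<\phi(\bar u)\ \text{ if }u_1<\bar u_1,\qquad\phi(u)\le\phi(\bar u)+A(u_1-\bar u_1)^2\ \text{ if }u_1\ge\bar u_1.\tag{2.3}$$

*Proof.* Order $\Lambda=\{0,1\}^{\mathbb N}$ lexicographically. For $\lambda\ge2$ and $\alpha\ge1$ let
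$$f_{\lambda,\alpha}(\omega)=\sum_{i\ge1}\omega_i\lambda^{-i}i^{-\alpha}.$$
Suppose that $\omega<\omega'$ first differ at the index $i$. The sum of $\lambda^{-j}j^{-\alpha}$ over $j>i$ is at most $\lambda^{-i}(i+1)^{-\alpha}$, so
$$\tfrac12\lambda^{-i}i^{-\alpha-1}\le f_{\lambda,\alpha}(\omega')-f_{\lambda,\alpha}(\omega)\le2\lambda^{-i}i^{-\alpha}.\tag{2.4}$$
The image of the fair coin measure therefore gives mass at most $2^{-i}$ to every set of diameter less than $\frac12\lambda^{-i}i^{-\alpha-1}$. Also, $f_{\lambda,\alpha}(\Lambda)$ is covered by $2^i$ intervals of length $\lambda^{-i}$. Hence
$$\dim f_{\lambda,\alpha}(\Lambda)=\log2/\log\lambda.\tag{2.5}$$
We give one construction for each term in the definition of $\gamma$.

*Dimension $1/k$.* Let $a=f_{2,1}$ and $h=f_{2^k,2k+1}$. The bounded gaps of the Cantor set $a(\Lambda)$ are the intervals $(a(\omega),a(\omega'))$ with $\omega=\sigma0111\ldots$ and $\omega'=\sigma1000\ldots$, where $\sigma$ is a word of length $i-1\ge0$. They have length less than $1$, and (2.4) gives
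$$h(\omega')-h(\omega)\le2^{k+1}i^{-1}(a(\omega')-a(\omega))^k.$$
Take $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$ and strictly increasing on $[0,1]$. Summing over the gaps, define
$$\phi_0(s)=\sum\big(h(\omega')-h(\omega)\big)\,\chi\Big(\frac{s-a(\omega)}{a(\omega')-a(\omega)}\Big).$$
The coefficients are the lengths of the gaps of $h(\Lambda)$, so they are summable. The derivatives of orders $1,\dots,k$ of each term vanish outside its gap and are $O(1/i)$. Thus the series converges in $C^k$, the function $\phi_0''$ is bounded, and $\phi_0'=0$ on $a(\Lambda)$.

Since $h(\Lambda)$ has measure zero, $\phi_0\circ a=h$. Moreover, $\phi_0$ is nondecreasing, and it is strictly increasing on the convex hull of $a(\Lambda)$. Put $\phi(u)=\phi_0(u_1)$ and $P=(a(\Lambda)\setminus\{0\})\times\{0\}$. Then (2.3) follows from monotonicity and Taylor's formula, and $\dim\phi(P)=1/k$.

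*Dimension $N/(2k-2)$, where $N=\min\{d,k\}-1\ge1$.* Let $\lambda=2^{(k-1)/N}\ge2$. This time set
$$a=f_{\lambda,2k},\qquad h=\tfrac1{16}f_{\lambda^2,4k+2},\qquad b_l(\omega)=f_{2,1}(\omega_l,\omega_{l+N},\omega_{l+2N},\dots)\quad(1\le l\le N).$$
Let $\omega<\omega'$ first differ at $i$, and mark values at $\omega'$ by primes. By (2.4), the vector $b=(b_1,\dots,b_N)$ satisfies $|b'-b|\ge\frac142^{-i/N}i^{-2}$. Using (2.4) again, we obtain
$$0<a'-a\le2\cdot4^{k-1}i^{-2}|b'-b|^{k-1},\qquad0<h'-h\le\tfrac12(a'-a)^2.\tag{2.6}$$
Let $P$ be the compact set of points $u^\omega=(a(\omega),b(\omega),0)\in\mathbb R^d$. Attach to $u^\omega$ the polynomial
$$Q_\omega(u)=h(\omega)-(u_1-a(\omega))^2.$$
The difference $Q_\omega-Q_{\omega'}$ is affine. Put $\delta=|u^\omega-u^{\omega'}|$, and note that $i\to\infty$ as $\delta\to0$. By (2.6), the gradient of the difference has norm $2|a'-a|=o(\delta^{k-1})$. Its values at the two points are $O(|a'-a|^2)=o(\delta^k)$, since $2k-2\ge k$.

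Theorem A gives $\phi\in C^k(\mathbb R^d)$ with $\phi(u^\omega)=h(\omega)$, such that each value $\phi(u)$ is a convex combination of values $Q_{\omega'}(u)$. By (2.5), $\dim\phi(P)=N/(2k-2)$.

To check (2.3), fix $\omega$ and $u$, and choose $\omega'$ with $\phi(u)\le Q_{\omega'}(u)$. If $\omega'<\omega$, then $\phi(u)\le h'<h$. Otherwise $a'\ge a$, and (2.6) gives
$$\phi(u)\le h+\tfrac12(a'-a)^2-(u_1-a')^2.$$
The right-hand side is less than $h$ when $u_1<a$, and it never exceeds $h+(u_1-a)^2$. So (2.3) holds with $A=1$. ∎

**Theorem 2.1.** *Assume (H) and $d\ge1$. There is a compact $C^k$ target, homeomorphic to a closed ball, for which $\dim S\ge n-1+\gamma(d,k)$.*

*Proof.* Choose orthonormal coordinates in which $\zeta=e_n$ attains the maximum defining $d$, and $\operatorname{span}(\mathbb U\cap e_n^\perp)$ is the subspace $\mathbb R^d$ of the first $d$ coordinates. Then $\rho_G(e_n)=0$, and
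$$F:=G\cap e_n^\perp=\operatorname{conv}\big(\{0\}\cup\{v_i(e_n):\rho_i(e_n)=0\}\big)$$
is a $d$-dimensional polytope. Some facet $F_0$ of $F$ misses the origin. After an orthogonal change of coordinates in $\mathbb R^d$, there is $\kappa>0$ such that the first coordinate is at least $-\kappa$ on $F$ and equals $-\kappa$ on $F_0$.

There is $B>0$ with
$$\rho_G(e_n-se_1)\le\kappa s+Bs^2\qquad(s\ge0).$$
It suffices to check this for each $\rho_i$. For small $s$, use Taylor's formula if $\rho_i(e_n)=0$ and continuity if $\rho_i(e_n)<0$. For the remaining $s$, use the linear growth of $\rho_i$.

Thus $g_n-sg_1\le\kappa ts+Bs^2$ for $g\in tG$ and $0\le t\le1$. Optimizing over $s$ gives
$$g_n\le-\frac{(-g_1-\kappa t)_+^2}{4B}.\tag{2.7}$$

Take $\phi$ and $P$ from Proposition 2.1. Multiplying $\phi$ by a positive constant, we may assume that $A=1/(8B)$. Put $\psi(y)=\phi(y_1,\dots,y_d)$ for $y\in\mathbb R^{n-1}$, let $R=1+\sup_{\bar u\in P}|\bar u|$, and define
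$$\Omega=\{(y,z):\ (z-\psi(y)+1)^2+(|y|^2-R^2)_+^{k+1}\le1\}.$$
This is the image of a compact convex body with $C^k$ boundary under the $C^k$ diffeomorphism $(y,z)\mapsto(y,z+\psi(y))$. It lies in $\{z\le\psi(y)\}$ and contains the graph of $\psi$ over $\{|y|\le R\}$.

Fix $\bar u\in P$, $f\in F_0$, $0<r<1$, and a vector $b\in\mathbb R^{n-1}$ orthogonal to $\mathbb R^d$ with $|b|<1$. We claim that
$$x=(y,z):=(\bar u+b+rf,\ \phi(\bar u))\in S.\tag{2.8}$$
Clearly $T(x)\le r$ and $y_1=\bar u_1-\kappa r$.

Consider any point $\tilde x=(\tilde y,\tilde z)=w+g$ with $w=(q,w_n)\in\Omega$, $g\in tG$ and $0\le t\le r$. Put $\tau=-g_1-\kappa t$. Then, using (2.7),
$$q_1-\bar u_1=\tau+(\tilde y_1-y_1)-\kappa(r-t),\qquad\tilde z\le\psi(q)-2A\tau_+^2.\tag{2.9}$$
Suppose that $\tilde x=x$ and $t<r$. If $q_1<\bar u_1$, then (2.3) gives $z\le\psi(q)<z$. Otherwise $0\le q_1-\bar u_1<\tau$, and $z\le z+A\tau^2-2A\tau^2<z$. Both are impossible, so $T(x)=r$.

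Now take $t=r$. By (2.3) and (2.9), every $\tilde x\in\mathcal R(r)$ satisfies
$$\tilde z-z\le A(\tau_++|\tilde y_1-y_1|)^2-2A\tau_+^2\le2A|\tilde y_1-y_1|^2.$$
Hence $e_n\in\hat N_{\mathcal R(r)}(x)$, and (2.2) gives $e_n\in\hat\partial^\infty T(x)$. This proves (2.8).

The vectors $b+rf$ fill a set $W\subset\mathbb R^{n-1}$ that contains a ball of some radius $2\eta>0$. Split $P$ into finitely many parts of diameter less than $\eta$. One part $P'$ has $\dim\phi(P')\ge\gamma(d,k)$. The translates $\bar u+W$, $\bar u\in P'$, contain a common ball $W'$ of radius $\eta$. By (2.8), $S\supset W'\times\phi(P')$, and the theorem follows. ∎

We turn to the upper bound, which requires four propositions. The first describes the points of $\mathcal N$.

**Proposition 2.2.** *Assume (H), and let $\Omega$ be a $C^k$ target. For each $x\in\mathcal N$ there are a point $w\in\partial\Omega$ with outer unit normal $\nu$, an index set $I$ with $1\le|I|\le d$, and numbers $t_i>0$ such that*
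$$x=w+\sum_{i\in I}t_iv_i(\nu),\qquad T(x)=\sum_{i\in I}t_i,\qquad\rho_i(\nu)=0\quad(i\in I).$$

*Proof.* When $T(x')<\infty$, let $\Pi(x')=\Omega\cap(x'-T(x')G)$. This set is compact and nonempty. Minimality of $T(x)>0$ gives $\Pi(x)\subset\partial\Omega$. Since $sG+tG=(s+t)G$,
$$T(x'+h)\le T(x')+T(w'+h)\qquad(w'\in\Pi(x'),\ h\in\mathbb R^n).\tag{2.10}$$

Suppose that for every $w\in\Pi(x)$ there is $g\in G$ with $\langle\nu(w),g\rangle>0$. Motion in the direction $-g$ crosses $\partial\Omega$ transversally, so $T\le C\operatorname{dist}(\cdot,\Omega)$ near $w$. By compactness, this holds with a single $C$ on the $2\eta$-neighbourhood of $\Pi(x)$, for some $\eta>0$.

Taking $x'=x$ in (2.10) shows that $T$ is finite near $x$ and upper semicontinuous at $x$. Hence, as $x'\to x$, all cluster points of $\Pi(x')$ belong to $\Pi(x)$. So $\Pi(x')$ lies within $\eta$ of $\Pi(x)$ for $x'$ near $x$. For such $x'$ and $|h|<\eta$, (2.10) gives $T(x'+h)\le T(x')+C|h|$. This contradicts $x\in\mathcal N$.

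Thus some $w\in\Pi(x)$ has $\rho_i(\nu)\le0$ for all $i$. Write $x-w=\sum_{i\in I}t_ig_i$ with $g_i\in V_i$, $t_i>0$, $\sum t_i=T(x)$ and $|I|$ minimal. If $\langle\nu,g_i\rangle<0$, then $w+sg_i\in\Omega$ for small $s>0$, which would shorten the path. Hence $\langle\nu,g_i\rangle=0=\rho_i(\nu)$ and $g_i=v_i(\nu)$ for $i\in I$.

Finally, suppose that $\sum c_ig_i=0$ with $c\ne0$. We may assume that $\sum c_i\le0$, so some $c_i$ is negative. Increasing $s$ until one of the numbers $t_i+sc_i$ vanishes gives a representation with fewer terms and no greater time. Therefore the $g_i$ are linearly independent, and $|I|\le d$. ∎

The second proposition balances the order to which a map vanishes on one manifold against the smoothness of the next. For $H$ of class $C^\ell$ and $H(q)=0$, let $\operatorname{ord}_qH$ be the largest $p\le\ell$ such that all derivatives of $H$ of order less than $p$ vanish at $q$.

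**Proposition 2.3.** *Let $H$ be a vector-valued $C^\ell$ map on $\mathbb R^N$, $\ell\ge1$. There is a countable family of embedded $C^1$ submanifolds of $\mathbb R^N$ with the following property. Each zero $q$ of $H$ lies in members $M_0=\mathbb R^N,M_1,\dots,M_J$ of the family, with $\dim M_j=N-j$, for which there are integers $p_j\ge\operatorname{ord}_qH$ satisfying:*

*(a) $|H(q')|=O(|q'-q|^{p_j})$ as $q'\to q$ in $M_j$;*

*(b) if $j<J$, then $p_j<\ell$ and $M_{j+1}$ is of class $C^{\ell-p_j+1}$;*

*(c) $p_J=\ell$.*

*Proof.* We use induction on $N$. At zeros of order $\ell$, take $J=0$. This also settles the case $N=0$.

Fix $1\le p<\ell$, and let $Z_p$ be the closed set of zeros of order at least $p$. At a zero $q^0$ of order exactly $p$, some partial derivative $F$ of order $p-1$ of a component of $H$ has nonzero gradient. The function $F$ is of class $C^{\ell-p+1}$ and vanishes on $Z_p$. Choose a $C^{\ell-p+1}$ embedding $g:\mathbb R^{N-1}\to\mathbb R^N$ onto a neighbourhood of $q^0=g(0)$ in $\{F=0\}$, and set
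$$K=\{a:\ |a|\le1,\ g(a)\in Z_p\}.$$
Then $g(K)$ is a neighbourhood of $q^0$ in $Z_p$. Countably many such sets cover the zeros of order $p$, so it suffices to treat those in one set $g(K)$.

For $a\in K$, let $g_a$ be the Taylor polynomial of $g$ at $a$ of degree $\ell-p+1$. Let $H_a$ be the Taylor polynomial of $H$ at $g(a)$ of degree $\ell$. Let $P_a$ be the Taylor polynomial of $H_a\circ g_a$ at $a$ of degree $\ell$.

Since $g(a)\in Z_p$, we have $|DH|=O(|u-a|^{p-1})$ on the segment from $g(u)$ to $g_a(u)$. This segment has length $o(|u-a|^{\ell-p+1})$. Together with Taylor's formula for $H$, this gives
$$H(g(u))-P_a(u)=o(|u-a|^\ell)$$
uniformly in $a\in K$. Consequently, for $a,b\in K$, the polynomial $P_a-P_b$ is $o(|a-b|^\ell)$ on the ball of radius $|a-b|$ about $b$. Rescaling this ball and using equivalence of norms on polynomials of degree at most $\ell$, we obtain the hypothesis of Theorem A. Hence there is a $C^\ell$ map $\tilde H$ on $\mathbb R^{N-1}$ with
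$$H(g(u))-\tilde H(u)=o(|u-a|^\ell)\qquad\text{as }u\to a\in K.\tag{2.11}$$
In particular, $\tilde H(a)=0$ and $\operatorname{ord}_a\tilde H\ge p$ on $K$.

The induction hypothesis for $\tilde H$ gives, at each $a\in K$, manifolds $\tilde M_j$ from a countable family and integers $\tilde p_j\ge p$. At $q=g(a)$ put
$$M_0=\mathbb R^N,\qquad p_0=p,\qquad M_{j+1}=g(\tilde M_j),\qquad p_{j+1}=\tilde p_j.$$
Property (a) follows from Taylor's formula on $M_0$, and from (2.11) on the other manifolds, since $g$ is locally bi-Lipschitz. Property (b) holds because $g$ is of class $C^{\ell-p+1}$ and $\tilde p_j\ge p$. Property (c) is inherited. ∎

Fix orthonormal coordinates $(y,z)$ and a number $\mu\ge1$. We say that a point $x=(y,z)$ with $T(x)<\infty$ has *exponent $\mu$* if there is $C>0$ such that
$$z-\tilde z\le C\big(|y-\tilde y|+|T(x)-T(\tilde x)|^\mu\big)\tag{2.12}$$
for all $\tilde x=(\tilde y,\tilde z)$ with $|\tilde x-x|+|T(\tilde x)-T(x)|<1/C$.

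**Proposition 2.4.** *Suppose that all points of a set $E$ have exponent $\mu$, and that*
$$E^*:=\{(y,T(y,z)):(y,z)\in E\}$$
*has dimension at most $n-1+\theta$, where $\theta\ge0$. Then $\dim E\le n-1+\theta/\mu$.*

*Proof.* Split $E$ into countably many parts on which $C$ is a fixed integer and the graph of $T$ has diameter less than $1/(2C)$. We may thus assume that (2.12) holds for all $x,\tilde x\in E$.

Let $\theta'>\theta$. Cover $E^*$ by coordinate cubes of sides $\sigma_j\le1$ with $\sum\sigma_j^{n-1+\theta'}$ arbitrarily small. Cut the $j$-th cube into at most $(2\sigma_j^{1-\mu})^{n-1}$ columns whose bases, in the variable $y$, have side at most $\sigma_j^\mu$. By (2.12), the points of $E$ corresponding to one column form a set of diameter $O(\sigma_j^\mu)$. The sum of these diameters raised to the power $n-1+\theta'/\mu$ is at most a constant times
$$\sum_j\sigma_j^{(1-\mu)(n-1)}\sigma_j^{\mu(n-1)+\theta'}=\sum_j\sigma_j^{n-1+\theta'}.$$
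Hence $\dim E\le n-1+\theta'/\mu$. Let $\theta'\downarrow\theta$. ∎

Now fix a boundary chart $(O,\psi)$ of a $C^k$ target and a nonempty index set $I$. For $q\in\mathbb R^{n-1}$ and $t\in\mathbb R^I$, put
$$\xi(q)=(-\nabla\psi(q),1),\qquad H(q)=\big(\rho_i(\xi(q))\big)_{i\in I},$$
$$\Phi(q,t)=(q,\psi(q))+\sum_{i\in I}t_iv_i(\xi(q)).$$
Let $\Theta(q,t)\in\mathbb R^n$ be obtained from $\Phi(q,t)$ by replacing its last coordinate with $\sum t_i$. By (H), all these maps are of class $C^{k-1}$.

**Proposition 2.5.** *Let $x=\Phi(q,t)$, where $w=(q,\psi(q))\in O$, all $t_i>0$, and $T(x)=\sum t_i$. Let $M\ni q$ be a $C^1$ submanifold of $\mathbb R^{n-1}$ on which $|H(q')|=O(|q'-q|^p)$ as $q'\to q$, with $p\ge1$. Suppose that either $M=\mathbb R^{n-1}$, or the restriction of $\Theta$ to $M\times\mathbb R^I$ has rank $n$ at $(q,t)$. Then $x$ has exponent $p+1$.*

*Proof.* Write $x=(y,z)$ and $r=T(x)$. For small $s\ge0$ we construct $C^1$ curves $w(s)=(q(s),\psi(q(s)))$ and $x(s)=(y,z(s))$, starting at $w$ and $x$, such that
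$$x(s)-w(s)\in(r-s)G,\qquad z'(s)\ge-C_1s^p.\tag{2.13}$$

*Case 1: $M=\mathbb R^{n-1}$.* Choose $i\in I$ and write $v=v_i(\xi(q))=(\bar v,v_n)$. Put $q(s)=q+s\bar v$ and $x(s)=w(s)+(x-w)-sv$. The inclusion in (2.13) holds for $s\le t_i$, and
$$z'(s)=-\langle\xi(q(s)),v\rangle\ge-H_i(q(s))\ge-C_1s^p.$$

*Case 2: the restriction has rank $n$.* The implicit function theorem gives a $C^1$ curve $(q(s),t(s))$ in $M\times\mathbb R^I$, starting at $(q,t)$, with $\Theta(q(s),t(s))=(y,r-s)$. Put $x(s)=\Phi(q(s),t(s))$. The inclusion holds while all $t_i(s)>0$. Since $\xi(q(s))$ is orthogonal to $w'(s)$ and has last coordinate $1$, (2.1) gives
$$z'(s)=\langle\xi(q(s)),x'(s)\rangle=\sum_{i\in I}t_i'(s)H_i(q(s))=O(s^p).$$

In either case, let $(\tilde x,T(\tilde x))$ be close to $(x,r)$, and take $s$ slightly larger than $|T(\tilde x)-r|$. Then $T(\tilde x)>r-s$. By (2.13), the point $w(s)+\tilde x-x(s)$ is not in $\Omega$. It lies in $O$, so
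$$\psi(q(s))+\tilde z-z(s)>\psi(q(s)+\tilde y-y).$$
Thus $z(s)-\tilde z\le L|y-\tilde y|$, where $L$ is a Lipschitz constant of $\psi$ near $q$. Also $z-z(s)\le C_1s^{p+1}$ by (2.13). Adding these inequalities and letting $s\downarrow|T(\tilde x)-r|$ proves (2.12) with $\mu=p+1$. ∎

**Theorem 2.2.** *Assume (H), and let $\Omega$ be a $C^k$ target. If $d=0$, then $S=\mathcal N=\emptyset$. If $d\ge1$, then*
$$\dim S\le\dim\mathcal N\le n-1+\gamma(d,k).$$

*Proof.* The first assertion follows from Proposition 2.2. For the second, cover $\partial\Omega$ by countably many charts. By Proposition 2.2, it suffices to fix one chart and one set $I$ with $1\le|I|\le d$, and to consider the points
$$x=(y,z)=\Phi(q,t)\quad\text{with}\quad(q,\psi(q))\in O,\quad H(q)=0,\quad t_i>0,\quad T(x)=\sum t_i.$$
Choose one such representation for each point, and note that $\Theta(q,t)=(y,T(x))$.

Apply Proposition 2.3 with $N=n-1$ and $\ell=k-1$, obtaining $M_0,\dots,M_J$ and $p_0,\dots,p_J$ at $q$. Let $j$ be the largest index such that either $j=0$ or the restriction of $\Theta$ to $M_j\times\mathbb R^I$ has rank $n$ at $(q,t)$. By Proposition 2.5, $x$ has exponent $p_j+1$.

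*Case 1: $j=J$.* The exponent is $k$. By Proposition 2.4 with $\theta=1$, these points form a set of dimension at most $n-1+1/k$.

*Case 2: $j<J$.* Put $p=p_j$ and $M=M_{j+1}$. Then $1\le p\le k-2$, and $M$ is of class $C^{k-p}$ and has dimension at most $n-2$. There are countably many possible pairs $(p,M)$. Fix one, and let $E$ be the corresponding set of points.

By maximality of $j$, the set $E^*$ consists of values of $\Theta|_{M\times\mathbb R^I}$ at points where its rank is less than $n$. This map is of class $C^{k-p}$, and its domain has dimension at most $(n-1)+(d-1)$. By Theorem B,
$$\dim E^*\le n-1+\min\Big\{1,\frac{d-1}{k-p}\Big\}.$$
Proposition 2.4 now gives
$$\dim E\le n-1+\min\Big\{\frac1{p+1},\frac{d-1}{(p+1)(k-p)}\Big\}.$$
We have $p+1\ge2$ and
$$(p+1)(k-p)-2(k-1)=(p-1)(k-2-p)\ge0.$$
The last minimum is therefore at most
$$\min\Big\{\frac12,\frac{d-1}{2(k-1)}\Big\}=\frac{\min\{d,k\}-1}{2(k-1)}.$$
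The two cases together prove the theorem. ∎

**Corollary 2.1.**

*(i) For every collection satisfying (H) with $d\ge1$, the maxima of $\dim S$ and $\dim\mathcal N$ over all $C^k$ targets both equal $n-1+\gamma(d,k)$.*

*(ii) Over all collections of $m$ sets satisfying (H) and all $C^k$ targets, both maxima equal $n-1+\gamma(\min\{m,n-1\},k)$. They are attained by a collection of pairwise disjoint balls.*

*(iii) If the target and the support functions (away from the origin) are of class $C^\infty$, then $\dim S\le\dim\mathcal N\le n-1$.*

*Proof.* Part (i) combines Theorems 2.1 and 2.2.

For (ii), recall that $d\le\min\{m,n-1\}$, and note that $\gamma$ is nondecreasing in $d$. Let $U_i$ be the closed unit ball centred at $3e_i+e_n$ if $i\le n-1$, and at $3ie_n$ if $i\ge n$. These balls are disjoint and lie in $\{z\ge0\}$. The first $\min\{m,n-1\}$ of them touch $e_n^\perp$ at the linearly independent points $3e_i$. So $d=\min\{m,n-1\}$, and (i) applies.

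Part (iii) follows by letting $k\to\infty$ in Theorem 2.2. ∎
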